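# What It Costs to Steer an Average: Minimax Control of Iterate-Averaged SGD on Convex Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

Au and Block (2026) cast training for an averaged model as a control problem: perturb SGD so that the uniform average of its iterates is accurate, and pay for the squared size of the perturbation. They solve this problem for a quadratic loss with known Hessian. We ask what the control costs when the loss is an unknown smooth convex function, and we answer up to universal constants. Over $T$ steps, lowering the worst-case error of the average from $1/T$ to $1/(KT)$ takes control energy of order
$$\min\Big\{\sqrt{K/T}\,\log K,\ (\log^2K/T)^{1/3}\Big\}+K^2/T .$$
Up to constants, this covers every attainable speedup $K$ and every noise level at which that speedup is statistically possible. The cost changes regime near error $T^{-4/3}$. At Nesterov's rate it is of order $T$, whereas noiseless quadratics need only $1/T$. Our optimal controller pushes the iterate away from its moving average, reversing the sign of the PACE update, and past the transition it ends with a deliberate overshoot. We show that every deterministic first-order method pays for this overshoot in training loss, and we determine that tradeoff as well.

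## 1 Introduction

Iterate averaging is a classical tool of stochastic optimization (Polyak and Juditsky, 1992) and a routine part of language model training. Au and Block (2026) observed that when the average is what gets deployed, the training trajectory can be designed for it. They add a control $u_t$ to SGD and minimize the error of the uniform average plus a multiple of the control *energy*, the accumulated value of $\|u_t\|^2$. Their solution for quadratic losses motivates PACE, an optimizer that pulls the live weights toward their exponential moving average (EMA).

For general convex losses, they show that a stylized PACE retains the rate of SGD up to a factor. This leaves the control problem itself unsolved outside the quadratic model, and it suggests the following question: *if the loss is convex and is seen only through its gradients, how much control does a better average require?*

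The quadratic model turns out to be a poor guide. The early iterates leave a lag in the average, and the later iterates can cancel it by overshooting the optimum. On a quadratic, a direction that is slow to traverse has low curvature, so overshooting along it is cheap. A convex loss can instead have a long, shallow slope that ends in a steep wall. We show that this geometry determines the minimax cost.

**Theorem 1** (Informal version of Theorem 2). *On smooth convex losses, up to a logarithmic factor, the least energy that gives the uniform average error $\varepsilon$ is*
$$\frac{1}{T\sqrt\varepsilon}\quad\text{for } T^{-4/3}\le\varepsilon\ll T^{-1},\qquad\qquad \frac{1}{T^3\varepsilon^2}\quad\text{for } T^{-2}\ll\varepsilon\le T^{-4/3}.$$

The formal statement also determines the logarithm. The same argument settles a question that makes no reference to energy: how good can the average be while the iterates themselves stay good? Theorem 3 shows that $T^{-3/2}$ is the best rate compatible with bounded cumulative training loss. It also shows that the optimal rate $T^{-2}$ forces the mean training loss to stay bounded away from zero.

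**Acceleration and its limits.** The optimal error for smooth convex problems is of order $T^{-2}+\sigma/\sqrt T$ (Nemirovski and Yudin, 1983; Nesterov, 1983; Lan, 2012). These results let the method choose its output and do not charge for departing from SGD. Our hard instances use the smoothed maxima of Guzmán and Nemirovski (2015) and the standard resisting oracle (see Carmon et al., 2020). We add walls behind the optimum, and slopes that force the controller to pay for one direction before it can discover the next. Movement has been studied through the path length of gradient descent (Gupta et al., 2021) and through convex body chasing (Bubeck et al., 2020). Control formulations of optimization include Lessard et al. (2016) and the minimum-time problem of Mudrik et al. (2026). We know of no earlier bounds on the tradeoff between energy and accuracy for convex losses.

**Related optimizers.** Flammarion and Bach (2015) connect averaging and acceleration on quadratics. In the method of Arnold et al. (2019), the main iterate is the uniform average of the query points, and momentum accelerates it on quadratics. Theorem 3 gives the price of any such guarantee on convex losses. A recent preprint (arXiv:2612.34814) takes the complementary view, fixing the learning rates and optimizing the averaging weights.

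The main recursion of our controller is a reparametrization of Schedule-Free and generalized primal averaging (Defazio et al., 2024, 2025); see also Yau et al. (2026). Its analysis adapts the two Lyapunov estimates for inertial methods of Chambolle and Dossal (2015) and Attouch and Cabot (2018). The new ingredients are the schedule, the final overshoot, and the matching lower bounds.

**Notation.** Norms are Euclidean, $\|X\|_{L^2}=(\mathbb E\|X\|^2)^{1/2}$, and $x_+=\max\{x,0\}$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide universal constants.

## 2 Minimax Control and Guarantees

### 2.1 Formal Problem Setup

Let $F:\mathbb R^d\to\mathbb R$ be convex, with $1$-Lipschitz gradient and a minimizer $\mu^\star$ satisfying $\|\mu^\star\|\le1$. Write $\Delta(\theta)=F(\theta)-F(\mu^\star)$. Given the past, the stochastic gradient $g_t$ has mean $\nabla F(\theta_t)$ and total variance at most $\sigma^2$. Starting from $\theta_0=0$, we run
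$$\theta_{t+1}=\theta_t-g_t+u_t,\qquad\text{and return}\qquad \bar\theta_T=\frac1T\sum_{t=0}^{T-1}\theta_t. \tag{1}$$
This is a discrete-time, worst-case version of the problem of Au and Block, with error measured by excess loss as in their convex guarantee. For smoothness $L$, radius $R$ and step size $1/L$, errors scale by $LR^2$, energies by $R^2$, and $\sigma$ by $LR$. We assume $d\ge4T$, which only the lower bounds use.

A *controller* chooses $u_t$ as a deterministic function of $g_0,\dots,g_t$. It may depend on $T$ and on the target accuracy. Every deterministic first-order method can be written in this form. The *error*, *energy* and *training loss* of a controller are the suprema, over all losses and gradient oracles as above, of
$$\mathbb E\,\Delta(\bar\theta_T),\qquad \mathbb E\sum_{t=0}^{T-2}\|u_t\|^2,\qquad \mathbb E\sum_{t=0}^{T-1}\Delta(\theta_t).$$

Without control the error is at most $1/T+\sigma^2$ (Appendix A). With any control, the classical lower bound (Nemirovski and Yudin, 1983; see Lan, 2012) states that
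$$\text{error}\ \gtrsim\ T^{-2}+\min\{\sigma/\sqrt T,\,1\}. \tag{2}$$
We therefore write the target error as $1/(KT)$ and call $(K,T,\sigma)$ *admissible* if
$$K_0\le K\le T/K_0\qquad\text{and}\qquad \sigma\le \frac{1}{K_0K\sqrt T},$$
where $K_0$ is a sufficiently large universal constant. Up to constants, these are all the targets below $1/T$ that (2) allows.

### 2.2 The Cost of Control in the Convex Setting

**Theorem 2.** *Let $(K,T,\sigma)$ be admissible. The infimum of the energy over controllers with error at most $1/(KT)$ satisfies*
$$\mathcal E^\star\ \asymp\ \min\left\{\sqrt{\frac KT}\,\log K,\ \left(\frac{\log^2K}{T}\right)^{1/3}\right\}+\frac{K^2}{T}.$$
*The lower bound holds even with exact gradients.*

The proof is in Appendix D.1, and the following heuristic explains the formula. Suppose the iterate spends $n$ steps on its way toward the optimum.

- The journey costs energy about $(\log K)/n$. The logarithm appears because $\log K$ scales of slope must be discovered one after another.
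- It leaves a lag of $n/T$ in the average. Smoothness makes this harmless if $n\le\sqrt{T/K}$.
- A larger lag must be cancelled by leaning on a wall for the rest of training, at a cost of $T(n/T)^2$.
- No first-order method can make enough progress in fewer than about $K$ steps, so $n\gtrsim K$.

Optimizing over $n$ gives the stated order. The theorem also gives the value of the penalized problem.

**Corollary 1.** *Let $T\ge K_0^2$, $\sigma\le T^{-1/2}$ and $\lambda>0$. Let $J^\star$ be the minimax value of $\mathbb E[\Delta(\bar\theta_T)+\lambda\sum_t\|u_t\|^2]$. Then $j\lesssim J^\star\lesssim j\log^{2/3}T$, where*
$$j=\min\left\{\frac1T,\ \Big(\frac\lambda T\Big)^{2/3}+\frac{\lambda^{1/3}}{T}+\frac1{T^2}+\frac{\sigma}{\sqrt T}\right\}.$$

The term $K^2/T$ is also paid in training loss. The next result, proved in Appendix D.2, does not involve the base optimizer or the definition of energy.

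**Theorem 3.** *Let $(K,T,\sigma)$ be admissible. The infimum of the training loss over controllers with error at most $1/(KT)$ is of order $1+K^2/T$.*

### 2.3 Where the Cost Comes From

We now vary the three main features of the problem, one at a time.

**Proposition 1.** *Let $\sigma=0$ and $K_0\le K\le T/K_0$. The least energy that guarantees error $1/(KT)$ has the following order.*

*(a) It is $1/T$ if $F$ is restricted to be quadratic.*

*(b) It is $(\log K)/T$ if the average of the second half of the iterates is returned. No other convex combination of the iterates does better.*

*(c) It is $\min\{\sqrt{K/T},\,T^{-1/3}\}$ if the controller knows $F$.*

By (a) and (b), the polynomial gap requires both a non-quadratic loss and an average that remembers the start of training. By (c), ignorance of the loss costs at most a logarithm before the transition and a polynomial factor after it.

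Pullback cannot improve the worst-case rate at any energy.

**Proposition 2.** *Suppose $u_t=\mathbf C_t(\widehat\theta_t-\theta_t)$, where $\mathbf C_t$ is diagonal with entries in $[0,1]$ and $\widehat\theta_t$ is a convex combination of $\theta_0,\dots,\theta_t$. Then the error is at least $1/(8T)$.*

This is consistent with the results of Au and Block, whose quadratic improvements concern the stationary variance. Both propositions are proved in Appendix D.

## 3 Introducing Pushback: A Minimax Optimal Controller

The controller has a speedup parameter $K\ge3$ and an integer time scale $\tau\ge1$. It keeps an EMA $y_t$ with rate $\omega=\min\{1,K/\tau\}$, and it slowly raises an effective step size $a_t$ from $1$ to $K$.

**Algorithm 1 (Pushback).**

1. *Warm up.* Take $u_t=0$ for $t<\tau$. Set $y_\tau=\theta_\tau$ and $a_\tau=1$.
2. *Push.* For $t\ge\tau$, let $w_t=\theta_t-g_t-y_t$ and set
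$$a_{t+1}=\min\Big\{K,\ a_t+\frac\omega4,\ \Big(1+\frac1\tau\Big)a_t\Big\},$$
$$u_t=\Big(\omega-\frac{\omega+a_{t+1}-a_t}{a_{t+1}}\Big)w_t,\qquad y_{t+1}=y_t+\omega w_t .$$
Let $n$ be the first time at which $a_n=K$.
3. *Overshoot (optional).* Let $N=\lfloor T/2\rfloor$, and stop step 2 once $y_N$ is computed. Let $\tilde y$ be the mean of $y_{n+1},\dots,y_{N-1}$. Choose the controls from $u_{N-1}$ onward so that
$$\theta_{N+j}=\tilde y+(1-j/K)_+\,(y_N-\tilde y)+\delta,\qquad 0\le j<T-N,$$
where $\delta$ is the unique vector for which $\bar\theta_T=\tilde y$.

From time $n$ on, step 2 uses $u_t=\omega(1-1/K)(\theta_t-g_t-y_t)$. This is a pullback with the sign reversed and a gain just below the EMA rate. The EMA keeps gradient noise from inflating the energy. The offset $\delta$ is known at time $N$, and the algorithm stores a constant number of vectors.

**Proposition 3.** *We have $\max\{\tau,K\}\le n\lesssim\tau\log K+K$. Suppose that $n+1\le T/4$ and $\sigma\le\min\{1/\tau,\,1/(K\sqrt T)\}$.*

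*(a) Without step 3, the error is $\lesssim 1/(KT)+n^2/T^2$ and the energy is $\lesssim1/\tau$.*

*(b) With step 3, the error is $\lesssim1/(KT)$ and the energy is $\lesssim1/\tau+1/K+n^2/T$. If $\tau=1$, the training loss is $\lesssim1+K^2/T$.*

The proof is in Appendix B.

## 4 Discussion

We have determined, up to constants, how much control an accurate uniform average requires on smooth convex losses. A controller can first improve the average simply by optimizing faster. Past $T^{-4/3}$ it must also hold the live iterate away from the optimum, and this shows up in the training loss.

**Limitations.** The results are worst-case, high-dimensional statements about deterministic controllers, and we report no experiments. Energy is measured against SGD with step size $1/L$, and another base optimizer would change Theorem 2, though not Theorem 3. We study the uniform average because it defines the control problem of Au and Block. In practice PACE returns an EMA, and Proposition 1(b) shows that forgetting early iterates matters greatly. We also do not treat $\sigma\gg T^{-1/2}$, where a smaller step size already attains (2) without control.

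**Future Work.** Polynomially weighted averages lie between Theorem 2 and Proposition 1(b), and their exponents are open. It would also be useful to determine the cost of noise reduction at a fixed large step size, which is the regime that PACE targets.

## A Technical Preliminaries

Smoothness gives the standard inequalities
$$\|\nabla F(\theta)\|^2\le2\Delta(\theta)\qquad\text{and}\qquad\Delta(\theta+\delta)\le2\Delta(\theta)+\|\delta\|^2. \tag{3}$$
Write $x_{t+1}=\theta_t-g_t$ for the uncontrolled step.

**Lemma 1.** *If $p$ is square integrable and determined by $g_0,\dots,g_{t-1}$, then*
$$\mathbb E\,\Delta(x_{t+1})\le\mathbb E\Big[\Delta(p)+\tfrac12\|\theta_t-p\|^2-\tfrac12\|x_{t+1}-p\|^2\Big]+\sigma^2 .$$

*Proof.* Condition on the past and write $G=\nabla F(\theta_t)$. Smoothness and convexity give
$$\mathbb E\,\Delta(x_{t+1})\le\Delta(p)+\langle G,\theta_t-p\rangle-\tfrac12\|G\|^2+\tfrac12\sigma^2 .$$
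Expanding the square gives
$$\tfrac12\mathbb E\|x_{t+1}-p\|^2\le\tfrac12\|\theta_t-p\|^2-\langle G,\theta_t-p\rangle+\tfrac12\|G\|^2+\tfrac12\sigma^2 .$$
Add the two inequalities. ∎

If no control is applied before time $s$, then taking $p=\mu^\star$ and summing yields
$$\sum_{t=1}^{s}\mathbb E\,\Delta(\theta_t)+\tfrac12\mathbb E\|\theta_s-\mu^\star\|^2\le\tfrac12+s\sigma^2. \tag{4}$$
Since $\Delta(\theta_0)\le1/2$, Jensen's inequality bounds the uncontrolled error by $1/T+\sigma^2$.

## B Analysis of Pushback

### B.1 Estimates for the First Two Steps

Before reaching $K$, each update of $a_t$ either adds $\omega/4$ or multiplies by $1+1/\tau$. The first happens at most $4K/\omega\le4\max\{K,\tau\}$ times, and the second at most $2\tau\log K$ times. Hence $n\lesssim\tau\log K+K$. Clearly $n\ge\tau\ge1/\omega$, and $n\ge K$ because each increment is at most $1/4$.

For $t\ge\tau$, define $z_t=y_t+a_t(\theta_t-y_t)$. Substituting the definition of $u_t$ gives
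$$\theta_{t+1}-y_{t+1}=\frac{a_t-\omega}{a_{t+1}}\,w_t,\qquad z_{t+1}=y_t+a_tw_t,\qquad \|u_t\|\le\omega\|w_t\|. \tag{5}$$

**Lemma 2.** *Run steps 1 and 2 with $\sigma\le\min\{1/\tau,1/(K\sqrt T)\}$, and let $\Delta_t=\mathbb E\,\Delta(y_t)$. The following hold for times $t<T$.*

*(i) Each of $\theta_t$, $y_t$, $z_t$ is within $\sqrt{10}$ of $\mu^\star$ in $L^2$.*

*(ii) $\sum_{t\ge\tau}a_t\Delta_t\le10$, and $\Delta_t\le5/K^2$ for $t>n$.*

*(iii) $\omega^2\sum_{t=\tau}^{T-2}\mathbb E\|w_t\|^2\le36/\tau$.*

*If $\sigma=0$, the same conclusions and the bounds on $n$ also hold with $\omega=1$.*

*Proof.* During the warm-up, Lemma 1 with $p=\theta_t$ shows that the expected loss grows by at most $\sigma^2$ per step. Together with (4), this gives
$$\Delta_\tau\le\frac{3}{2\tau}+\tau\sigma^2\le\frac{5}{2\tau},\qquad \mathbb E\|\theta_t-\mu^\star\|^2\le3\quad(t\le\tau).$$

For $t\ge\tau$ we have $y_{t+1}=(1-\omega)y_t+\omega x_{t+1}$. Convexity and Lemma 1 therefore give
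$$\Delta_{t+1}\le(1-\omega)\Delta_t+\omega\,\mathbb E\Big[\Delta(p)+\tfrac12\|\theta_t-p\|^2-\tfrac12\|x_{t+1}-p\|^2\Big]+\omega\sigma^2. \tag{6}$$
We apply (6) with two choices of $p$.

*First choice: $p=y_t+(\mu^\star-y_t)/a_t$.* Then $\Delta(p)\le(1-1/a_t)\Delta(y_t)$. By (5),
$$\theta_t-p=\frac{z_t-\mu^\star}{a_t},\qquad x_{t+1}-p=\frac{z_{t+1}-\mu^\star}{a_t}.$$
Set $a_{\tau-1}=1$ and
$$V_t=\frac{a_{t-1}^2}{\omega}\Delta_t+\tfrac12\mathbb E\|z_t-\mu^\star\|^2 .$$
Multiply (6) by $a_t^2/\omega$ and use $a_t^2-a_{t-1}^2\le\omega a_t/2$ to obtain
$$V_{t+1}\le V_t-\tfrac12a_t\Delta_t+K^2\sigma^2 .$$
We have $V_\tau\le 5/(2\tau\omega)+3/2\le4$ and $TK^2\sigma^2\le1$. Thus $V_t\le5$ and $\sum_t a_t\Delta_t\le10$, which proves (ii) and the bound on $z_t$. By (5), $y_t$ and $\theta_t$ are convex combinations of $z_\tau,\dots,z_t$ with deterministic weights. This proves (i).

*Second choice: $p=y_t$.* Set $w_{\tau-1}=0$ and define
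$$D_t=\omega^2\,\mathbb E\|w_{t-1}\|^2,\qquad H_t=\Delta_t+\frac{D_t}{2\omega}.$$
By (5), $\|\theta_t-y_t\|^2\le(1-\omega/a_t)\|w_{t-1}\|^2$. So (6) gives
$$H_{t+1}\le H_t-\frac{D_t}{2a_t}+\omega\sigma^2 .$$
Multiply by $a_t$ and sum over $\tau\le t<T$:
$$\frac12\sum_tD_t\le H_\tau+\sum_t(a_t-a_{t-1})H_t+\omega KT\sigma^2 .$$
Here $H_\tau=\Delta_\tau\le5/(2\tau)$ and $\omega KT\sigma^2\le\omega/K\le1/\tau$. The schedule satisfies $a_t-a_{t-1}\le\min\{a_t/\tau,\omega/4\}$, so
$$(a_t-a_{t-1})H_t\le\frac{a_t\Delta_t}{\tau}+\frac{D_t}{8}.$$
Using (ii), we get $\frac38\sum_tD_t\le13.5/\tau$, which is (iii).

The upper bound $\omega\le K/\tau$ was used only for the noise term. This proves the last claim. ∎

For $t>n$, (5) gives $\theta_t-y_t=(1/\omega-1/K)(y_t-y_{t-1})$, which telescopes. So if $n<M<N\le T$ and $\tilde y$ is the mean of $y_M,\dots,y_{N-1}$, Lemma 2 and Jensen's inequality give
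$$\mathbb E\,\Delta(\tilde y)\le\frac{10}{K(N-M)},\qquad \Big\|\sum_{t=M}^{N-1}(\theta_t-\tilde y)\Big\|_{L^2}\lesssim\frac1\omega\le n. \tag{7}$$

### B.2 Proof of Proposition 3

The bounds on $n$ were proved above.

*(a)* Apply (7) with $M=n+1$ and $N=T$, and bound the first $n+1$ iterates by Lemma 2(i). This gives $\|\bar\theta_T-\tilde y\|_{L^2}\lesssim n/T$, so the error bound follows from (3). The energy bound follows from (5) and Lemma 2(iii).

*(b)* Apply (7) with $M=n+1$ and $N=\lfloor T/2\rfloor$. The error is $\mathbb E\,\Delta(\tilde y)\lesssim1/(KT)$.

Put $q_j=\tilde y+(1-j/K)_+(y_N-\tilde y)$. The offset satisfies
$$(T-N)\,\delta=-\sum_{t<N}(\theta_t-\tilde y)-\sum_{j<T-N}(q_j-\tilde y),$$
so $\|\delta\|_{L^2}\lesssim(n+K)/T\lesssim n/T$. By convexity and Lemma 2(ii),
$$\sum_j\mathbb E\,\Delta(q_j)\le(K+1)\Delta_N+T\,\mathbb E\,\Delta(\tilde y)\lesssim\frac1K .$$
Hence (3) gives
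$$\sum_{t=N}^{T-1}\mathbb E\,\Delta(\theta_t)\lesssim\frac1K+\frac{n^2}{T}. \tag{8}$$

The controls before time $N-1$ cost $O(1/\tau)$. The next control is $u_{N-1}=\delta-(1-\omega)w_{N-1}$, and $w_{N-1}=(z_N-y_{N-1})/K$ has $L^2$ norm $O(1/K)$. The remaining controls are $u_{N+j}=q_{j+1}-q_j+g_{N+j}$. For these,
$$\sum_j\mathbb E\|q_{j+1}-q_j\|^2\lesssim\frac1K,\qquad \mathbb E\|g_t\|^2\le2\,\mathbb E\,\Delta(\theta_t)+\sigma^2 .$$
Combining these estimates with (8) and $T\sigma^2\le K^{-2}$ proves the energy bound.

Finally, let $\tau=1$, so that $\omega=1$ and $n\lesssim K$. For $1\le t<N$, (3) and (5) give $\mathbb E\,\Delta(\theta_t)\le2\Delta_t+\mathbb E\|w_{t-1}\|^2$. These terms sum to $O(1)$ by Lemma 2. Adding $\Delta(\theta_0)\le1/2$ and (8) bounds the training loss. ∎

## C Construction of the Lower Bounds

Throughout this appendix gradients are exact, which is allowed for every $\sigma$. We write $E=\sum_{t\le T-2}\|u_t\|^2$ for the energy of the run under discussion.

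### C.1 Slopes That End in Walls

Fix $1\le\ell\le T$, put $r=\ell^{-1/2}$, and fix slopes $\gamma_1\ge\dots\ge\gamma_\ell>0$. Define
$$P=\Big\{p\in\mathbb R^\ell:\sum_i\frac{(p_i)_+}{\gamma_i}\le1\Big\},\qquad h(e)=\max_{p\in P}\Big\{\langle p,e\rangle-\tfrac12\|p\|^2\Big\}.$$
The function $h$ is the conjugate of a $1$-strongly convex function, so it is convex and $1$-smooth. Also $h\ge0=h(0)$.

The gradient $p=\nabla h(e)$ is the projection of $e$ onto $P$. The optimality conditions give a multiplier $\nu\ge0$, depending on $e$, such that
$$p_i=e_i\ \text{ if }e_i\le0,\qquad p_i=(e_i-\nu/\gamma_i)_+\ \text{ if }e_i>0 .$$
In particular $p_i\le\min\{e_i,\gamma_i\}$. This inequality for index $j$ gives $\nu\ge\gamma_j(e_j-\gamma_j)$ whenever $e_j>0$. Consequently,
$$e_i=r\ \text{ and }\ \gamma_j(e_j-\gamma_j)\ge\gamma_ir\ \text{ for some }j\quad\Longrightarrow\quad p_i=0. \tag{9}$$

Given orthonormal vectors $v_1,\dots,v_\ell$, let $e_i(\theta)=r-\langle v_i,\theta\rangle$ and $F(\theta)=h(e(\theta))$. This loss belongs to our class, with $\mu^\star=r\sum_iv_i$ and $\Delta=F$. Along a run, write $e_t=e(\theta_t)$ and $p_t=\nabla h(e_t)$. Then $e_{0,i}=r$ and
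$$e_{t+1,i}=e_{t,i}-p_{t,i}-\langle v_i,u_t\rangle. \tag{10}$$

Define the *overshoot* $o_t=(-e_t)_+$ coordinatewise. Since $e_{t,i}-p_{t,i}\ge0$, we have $\|o_{t+1}\|\le\|u_t\|$. Taking $p=-o_t$ in the definition of $h$ gives $F(\theta_t)\ge\frac12\|o_t\|^2$. As $o_0=0$, it follows that
$$O:=\sum_{t<T}\|o_t\|^2\le\min\Big\{E,\ 2\sum_{t<T}\Delta(\theta_t)\Big\}. \tag{11}$$

The next lemma says that a late start is paid for in either overshoot or error.

**Lemma 3.** *Suppose that $m\le T$, that $I\subseteq\{1,\dots,\ell\}$ has $|I|\ge\ell/2$, and that $e_{t,i}\ge r/2$ for all $i\in I$ and $t<m$. Then*
$$O\ge\frac{m^2}{32T}\qquad\text{or}\qquad\Delta(\bar\theta_T)\ge\min\Big\{\frac{\gamma_\ell\,r\,m}{8T},\ \frac{m^2}{64T^2}\Big\}.$$

*Proof.* Let $s=|I|$, so that $sr^2\ge1/2$. If the first alternative fails, Cauchy–Schwarz gives
$$\sum_{i\in I}\sum_{t<T}o_{t,i}\le\sqrt{sTO}\le\frac{srm}{4}.$$
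The first $m$ iterates contribute at least $srm/2$ to $\sum_{i\in I}\sum_te_{t,i}$. Hence $\sum_{i\in I}e_i(\bar\theta_T)\ge sb$, where $b=rm/(4T)$.

Let $\pi=\min\{b,\gamma_\ell/s\}$. The vector equal to $\pi$ on $I$ and zero elsewhere lies in $P$. Therefore
$$\Delta(\bar\theta_T)\ge s\pi b-\tfrac12s\pi^2\ge\tfrac12s\pi b=\tfrac12\min\{sb^2,\ \gamma_\ell b\},$$
which implies the second alternative. ∎

### C.2 Forcing a Late Start

**Lemma 4.** *For every controller, the vectors $v_i$ can be chosen so that, for all $t<T$, we have $e_{t,i}=r$ whenever $p_{s,i}=0$ for all $s<t$.*

*Proof.* We choose the vectors during the run. At time $t$, set $e_{t,i}=r$ for each $i$ whose vector has not yet been chosen, and compute $p_t=\nabla h(e_t)$. For each such $i$ with $p_{t,i}\ne0$, choose a unit vector $v_i$ orthogonal to $\theta_0,\dots,\theta_t$ and to all vectors chosen so far. Return the gradient $-\sum_ip_{t,i}v_i$.

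At the end, choose the remaining vectors orthonormal and orthogonal to all iterates and all earlier choices. This is possible because $d\ge T+\ell$. Every returned gradient is the true gradient of the resulting $F$. ∎

We use Lemma 4 with two sequences of slopes. The first reveals at most one direction per step.

**Lemma 5.** *Let $\ell=2m$ and $\gamma_i=(r/\ell)(1-1/\ell)^{i-1}$. With the vectors of Lemma 4,*
$$O\ge\frac{m^2}{32T}\qquad\text{or}\qquad\Delta(\bar\theta_T)\ge\min\Big\{\frac1{96mT},\ \frac{m^2}{64T^2}\Big\}.$$

*Proof.* We have $\gamma_j(r-\gamma_j)\ge\gamma_{j+1}r$. By (9), if $e_{t,j}=e_{t,i}=r$ and $j<i$, then $p_{t,i}=0$. Induction with Lemma 4 now shows that $e_{t,i}=r$ whenever $i>t$.

Apply Lemma 3 with $I=\{m+1,\dots,2m\}$. Since $\gamma_\ell\ge r/(3\ell)$, we have $\gamma_\ell rm/(8T)\ge1/(96mT)$. ∎

The second sequence reveals a direction only after half of the previous one has been traversed.

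**Lemma 6.** *Let $m\le T$, $\ell=2k$ and $\gamma_i=4^{-i}r/m$. With the vectors of Lemma 4, either $E\ge k/(32m)$, or $e_{t,i}=r$ for all $i>k$ and $t<m$. Moreover, $\gamma_\ell r\ge32^{-k}/(2m)$.*

*Proof.* Let $t_0=0$, and let $t_j$ be the first time at which $e_{t,j}<r/2$, or $\infty$ if there is none. For $t<t_j$ and $i>j$,
$$\gamma_j(e_{t,j}-\gamma_j)\ge\gamma_jr/4\ge\gamma_ir .$$
By (9), Lemma 4 and induction on $t$, we get $e_{t,i}=r$ for all $i>j$ and $t\le t_j$. If $t_k\ge m$, this is the second alternative.

Otherwise $t_0<t_1<\dots<t_k<m$, and coordinate $j$ falls from $r$ to below $r/2$ between times $t_{j-1}$ and $t_j$. Summing (10) over these disjoint intervals gives
$$\frac{kr}{2}\le m\gamma_1+\sum_{t<t_k}\|u_t\|\le\frac r4+\sqrt{mE}.$$
Thus $E\ge k^2r^2/(16m)=k/(32m)$.

Finally, $\gamma_\ell r=16^{-k}/(2km)$ and $k\le2^k$. ∎

## D Proofs of the Main Results

Admissibility implies $T\ge K_0^2$, so we may assume that $K$ and $T$ are large. Define
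$$n_\star=\max\big\{\sqrt{T/K},\ (T\log K)^{1/3}\big\}.$$
The expression in Theorem 2 then equals $(\log K)/n_\star+K^2/T$.

### D.1 Proof of Theorem 2

*Upper bound.* It suffices to reach error $O(1/(KT))$. Indeed, replacing $K$ by a constant multiple of $K$ changes the claimed energy by a constant factor, and it preserves the hypotheses of Proposition 3 when $K_0$ is large.

Take $\tau=\lceil n_\star/\log K\rceil$. Then $\tau\le\sqrt T$ and $n\lesssim n_\star+K$, so those hypotheses hold. Also $1/\tau\le(\log K)/n_\star$.

If $K^3\log^2K\le T$, then $n_\star=\sqrt{T/K}\ge K$. Thus $n^2/T^2\lesssim1/(KT)$, and Proposition 3(a) gives the claim.

Otherwise $n_\star=(T\log K)^{1/3}$, and $1/K\le(\log K)/n_\star=n_\star^2/T$. Proposition 3(b) gives the claim.

*Lower bound.* Fix a controller with error at most $1/(KT)$. Use Lemma 6 with
$$k=\lfloor\log_{32}(K/17)\rfloor\asymp\log K,\qquad m=\lceil9n_\star\rceil\le T .$$
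For these choices,
$$\frac{\gamma_\ell rm}{8T}\ge\frac{17}{16KT}\qquad\text{and}\qquad\frac{m^2}{64T^2}\ge\frac{81}{64KT},$$
so the second alternative of Lemma 3 is impossible. Lemmas 6 and 3, together with (11), give
$$E\ge\frac1{32}\min\Big\{\frac km,\ \frac{m^2}{T}\Big\}\gtrsim\frac{\log K}{n_\star},$$
where we used $m^3\ge T\log K$.

If $K^3<3\cdot10^6\,T$, then $K^2/T\lesssim\min\{\sqrt{K/T},T^{-1/3}\}\le(\log K)/n_\star$, and we are done.

Otherwise use Lemma 5 with $m=\lfloor K/100\rfloor\ge K/200$. Both terms in its minimum exceed $1/(KT)$. Hence, on that instance,
$$O\gtrsim K^2/T, \tag{12}$$
and (11) gives $E\gtrsim K^2/T$. ∎

### D.2 Proof of Theorem 3

The upper bound is Proposition 3(b) with $\tau=1$, after replacing $K$ by a constant multiple.

For the lower bound, the loss $\frac12\|\theta-\mu^\star\|^2$ with $\|\mu^\star\|=1$ shows that the training loss is at least $1/2$. This suffices when $K^3<3\cdot10^6\,T$, since then $K^2/T\lesssim1$. Otherwise (11) and (12) show that it is also $\gtrsim K^2/T$. ∎

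### D.3 Proof of Corollary 1

Theorem 2 implies that $\Psi\lesssim\mathcal E^\star\lesssim\Psi\log T$, where $\Psi(K)=\sqrt{K/T}+K^2/T$. Define
$$\kappa(\lambda)=\min\{(\lambda^2T)^{-1/3},\ \lambda^{-1/3}\}.$$
Then $\lambda\Psi(K)\le2/(KT)$ for $K\le\kappa(\lambda)$, and $\lambda\Psi(K)\ge1/(KT)$ for $K\ge\kappa(\lambda)$.

For the upper bound, take
$$K=\min\Big\{\kappa(\lambda\log T),\ \frac{T}{K_0},\ \frac{1}{K_0\sigma\sqrt T}\Big\}.$$
If $K\ge K_0$, Theorem 2 gives $J^\star\lesssim1/(KT)$. In all cases, using no control gives $J^\star\le2/T$. Thus $J^\star\lesssim\min\{1/T,1/(KT)\}\lesssim j\log^{2/3}T$.

For the lower bound, (2) gives $J^\star\gtrsim T^{-2}+\sigma/\sqrt T$. Let $K=\max\{K_0,\kappa(\lambda)\}$, so that
$$\frac1{KT}\asymp\min\Big\{\frac1T,\ \Big(\frac\lambda T\Big)^{2/3}+\frac{\lambda^{1/3}}T\Big\}.$$
It remains to show that $J^\star\gtrsim1/(KT)$. If $K>T/K_0$, this follows from (2). Otherwise Theorem 2 with exact gradients shows that every controller has error above $1/(KT)$ or energy $\gtrsim\Psi(K)\ge1/(\lambda KT)$. ∎

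### D.4 Proof of Proposition 1

*(a)* Let $F$ be quadratic with Hessian $0\preceq\mathbf A\preceq\mathbf I$. Use no control for $N=\lfloor T/2\rfloor$ steps, so that $\theta_t-\mu^\star=(\mathbf I-\mathbf A)^t(\theta_0-\mu^\star)$ for $t\le N$.

Let $q$ be the classical polynomial of degree $N$ defined by
$$q(\sin^2\varphi)=\frac{\sin((2N+1)\varphi)}{(2N+1)\sin\varphi}.$$
It satisfies $q(0)=1$, and on $[0,1]$ we have $|q|\le1$ and $\alpha q(\alpha)^2\le T^{-2}$. Expand $q(\alpha)=\sum_{t\le N}b_t(1-\alpha)^t$ and set $\widehat\mu=\sum_tb_t\theta_t$. Then $\widehat\mu-\mu^\star=q(\mathbf A)(\theta_0-\mu^\star)$, so
$$\|\widehat\mu-\mu^\star\|\le1,\qquad\Delta(\widehat\mu)\le\frac1{2T^2},\qquad\|\nabla F(\widehat\mu)\|\le\frac1T .$$

Now move along the line $\theta_{N+j}=\theta_N+jw$, with $w$ chosen so that $\bar\theta_T=\widehat\mu$. That is,
$$\Big(\sum_{j<T-N}j\Big)w=T\widehat\mu-\sum_{t<N}\theta_t-(T-N)\theta_N .$$
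The coefficients on the right sum to zero, so the right side has norm at most $2T$. Applying $\mathbf A$ to it gives
$$T\nabla F(\widehat\mu)-(\theta_0-\theta_N)-(T-N)\nabla F(\theta_N),$$
which has norm $O(1)$ because $\|\nabla F(\theta_N)\|\le1/N$. Hence $\|w\|\lesssim1/T$ and $\|\mathbf Aw\|\lesssim T^{-2}$. Each control $u_{N+j}=w+\nabla F(\theta_N)+j\mathbf Aw$ therefore has norm $O(1/T)$, and the energy is $O(1/T)$.

Conversely, take $F(\theta)=(1-\langle v,\theta\rangle)^2/(2T)$ for a unit vector $v$. For all $t<T$,
$$1-\langle v,\theta_t\rangle\ge(1-1/T)^{t}-\sqrt{TE}\ge\tfrac13-\sqrt{TE}.$$
So $E\le1/(36T)$ forces error at least $1/(72T)$.

*(b)* Run steps 1 and 2 with $\omega=1$ and $\tau=\lceil T/(C\log K)\rceil$, where $C$ is large enough that $n<T/4$. Apply (7) with $M=\lceil T/2\rceil$ and $N=T$. By (3), the tail average has error $\lesssim1/(KT)+T^{-2}\lesssim 1/(KT)$. By Lemma 2(iii), the energy is $\lesssim(\log K)/T$. Replace $K$ by a constant multiple as before.

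Conversely, use Lemma 6 with $m=T$ and $k$ as in Appendix D.1. If $E<k/(32T)$, every convex combination of the iterates has $e_\ell=r$. Take $p$ equal to $\gamma_\ell$ in the last coordinate and zero elsewhere in the definition of $h$. This shows that the error of such a point is at least $\gamma_\ell r/2>1/(KT)$.

*(c)* A gradient step does not increase the distance to $\mu^\star$. Follow each gradient step by a move of length at most $1/m$ toward $\mu^\star$. This reaches $\mu^\star$ by time $m$, with energy at most $1/m$.

Staying at $\mu^\star$ gives error at most $m^2/(2T^2)$. With $m=\lfloor\sqrt{T/K}\rfloor$, this meets the target with energy $O(\sqrt{K/T})$.

Alternatively, hold the iterate at $\mu^\star+\delta$ after time $m$, where $\delta$ makes $\bar\theta_T=\mu^\star$. Then $\|\delta\|\lesssim m/T$, and each further control has norm at most $\|\delta\|$. With $m=\lceil T^{1/3}\rceil$, the total energy is $O(1/m+m^2/T)=O(T^{-1/3})$.

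Conversely, take $\ell=1$ and $\gamma_1=1/(4m)$, with $m=\lceil9\max\{\sqrt{T/K},T^{1/3}\}\rceil$. No direction needs to be hidden. If $E<1/(16m)$, then (10) gives $e_{t,1}\ge1/2$ for $t<m$. The minimum in Lemma 3 exceeds $1/(KT)$, so meeting the target requires $E\ge m^2/(32T)$. In either case $E\gtrsim1/m$. ∎

### D.5 Proof of Proposition 2

Take $\ell=1$ and $\gamma_1=1/(2T)$, and let $v_1$ be a coordinate vector. The pullback replaces this coordinate by a convex combination of its past values. So (10) gives
$$e_{t+1,1}\ge\min_{s\le t}e_{s,1}-\gamma_1 .$$
Hence $e_{t,1}\ge1/2$ for all $t<T$. Taking $p=\gamma_1$ in the definition of $h$ yields
$$\Delta(\bar\theta_T)\ge\frac{\gamma_1}{2}-\frac{\gamma_1^2}{2}\ge\frac1{8T}.\qquad∎$$
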